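# Evidence Markets Resolve Correctly Even When Every Trader Cherry-Picks

Claude

*Autonomous unpublished manuscript*

## Abstract

An evidence market (Hossain, Andrade, Zang and Chen, 2026) settles bets using evidence that the bettors choose to submit. The known guarantee discourages selective submission, approximately, by blurring the verdict and paying for evidence. It does not say what traders do in equilibrium or whether the verdict is right. We answer both questions for yes/no contracts in a plain logarithmic market scoring rule (LMSR), with no blurring and no payment for evidence. If arbitrageurs keep prices fair and no trader has private information about what others hold, the equilibrium price is unique. When the market can see each trader's holding as she arrives, she in effect submits only one side of it, but the price forces her to choose that side at random. We prove that, for every monotone judge and every joint distribution of the evidence, the market errs with probability $O(\delta^{1/4})$, where $\delta$ is the error when sides are assigned by fair coins. A contract on whether a given model is best therefore resolves correctly, with high probability, once the score gap is a large multiple of $\sqrt w$, where $w$ is the largest share of the evidence held by one trader. This order is tight. We also prove correctness theorems for private holdings and for markets without arbitrageurs.

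## 1 Introduction

Many questions worth forecasting are never answered by a future event. Which language model is best at a given task is one of them: someone has to assemble test questions and grade the models. Hossain et al. (2026) propose that the traders do this. They bet, they submit evidence, and the market settles on what was submitted. The difficulty is that a trader who has bet on one model will want to show the questions it gets right and hide the rest.

Hossain et al. respond with deterrence. They draw the winner from a softmax whose temperature grows with the largest holding, and they pay for evidence by reducing liquidity. Full disclosure then becomes $\varepsilon$-dominant. Two questions remain. The first is what traders actually do, since an $\varepsilon$-dominant strategy need not be played. The second is the one a user of the market cares about: does it reach the verdict that all of the evidence supports?

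We show that it can do so without any deterrence. Suppose each of many traders holds six questions favoring model A and four favoring model B. If the market expects the next trader to back A, the price already reflects this, and she can profit only by backing B. So she must be unpredictable. If she picks a side by a fair coin, she adds $+6$ or $-4$ to A's lead. The average is $+1$, exactly half of her honest contribution. Every submission is one-sided, and yet A wins with overwhelming probability.

In the LMSR the coin is not fair. A trader may back a side with probability as low as about $1/e$, and a persistent bias of that size would reverse the example. Our main theorem shows that the bias cannot accumulate in this way.

**Our Contribution:** Section 3 gives the model, and Section 4 proves that the equilibrium price exists and is unique. Section 5 shows that traders act as randomly assigned advocates (Theorem 2), and that the LMSR gets right whatever advocates assigned by fair coins get right (Theorem 3). This holds for arbitrarily correlated evidence, so the answer may be unknown to everyone when the market opens. Section 6 treats holdings that stay private (Theorem 4). It also removes the arbitrageurs, and finds that under complete information the verdict is right with probability one once the margin exceeds the largest holding (Theorem 5). Section 7 states what we have not proved. To our knowledge these are the first guarantees on the verdict of an evidence market that hold in every equilibrium.

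## 2 Related Work

**Self-resolving markets:** Our setting is that of Hossain et al. (2026), with constant liquidity and a single yes/no contract. Srinivasan, Karger and Chen (2023) settle a market on a later trader's report and show that truthfulness is an equilibrium. Both papers seek truthful behavior. We allow untruthful disclosure and study the verdict.

**Outcome manipulation:** The closest analysis is by Chakraborty and Das (2014), who study two traders who also vote on the outcome. They identify the price at which the second trader switches sides, which is a case of our critical price. They also show that the first trader steers her by stopping at that price, as happens in Section 6.2. The idea that a manipulator randomizes her direction appears in Kumar and Seppi (1992), and the idea that opposite manipulations can offset appears in Ottaviani and Sørensen (2007). Shi, Conitzer and Guo (2009) redesign the scoring rule to remove harmful incentives. Dai, Jia and Yu (2026) model and document settlement manipulation at the expense of liquidity traders, who are absent here.

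**Adversarial disclosure:** Opposed parties can lead a naive judge to the right decision (Milgrom and Roberts, 1986; Froeb and Kobayashi, 1996). See Cao and Sun (2026) for a recent model. That literature takes the opposed interests as given. Our traders have no stake until they trade, and the price assigns them their sides.

**Random-turn and bidding games:** The midpoint recursion in Section 5 and the ratio recursion in Section 6.2 are the Richman and poorman recursions of Lazarus et al. (1999). See also Avni, Henzinger and Ibsen-Jensen (2018). Peres, Schramm, Sheffield and Wilson (2007) showed that random-turn selection games have the value of a uniformly random selection, which is close in spirit to Theorem 2.

## 3 Model

**Evidence and Information:** A contract pays 1 if the verdict is *yes* and 0 if it is *no*. Risk-neutral traders $t=1,\dots,T$ arrive in order and act once. Before trader $t$ arrives, a public signal $\sigma_t$ is realized. She then learns her *holding* $E_t$, a finite set of items, and publicly submits any subset $E'_t\subseteq E_t$. Items cannot be forged. Signals and holdings have finite support. Their joint law is common knowledge among market participants, and the platform does not use it.

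**Assumption 1.** Given the whole sequence of signals, the holdings are independent, and the law of $E_t$ depends only on $\sigma_1,\dots,\sigma_t$.

We say holdings are *public* if $\sigma_t$ reveals $E_t$. The market then knows what a trader has when she arrives, although the platform can neither verify this nor compel submission. In this case Assumption 1 allows every joint law of $(E_1,\dots,E_T)$.

**Resolution:** A *judge* maps the record $(E'_1,\dots,E'_T)$ to a probability $J\in[0,1]$ of yes.

**Definition 1.** The judge is *monotone* if each item is labeled *pro* or *con*, and $J$ weakly increases when a pro item is added to a submission or a con item is removed from one.

Our running example is LLM evaluation. Let $X_{ie}=1$ if model $i$ answers question $e$ correctly, and $X_{ie}=0$ otherwise. The contract asks whether model 1 scores strictly higher than every other model on the submitted questions. This judge is monotone, with $e$ labeled pro exactly when $X_{1e}=1$. So is its softmax version at any temperature, when scores are normalized by a fixed constant.

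**Market Structure:** A trader who faces price $p$ and assigns probability $q$ to yes can earn at most an expected profit $D(q,p)$. We consider two kinds of venue.

- In the LMSR (Hanson, 2003), $D(q,p)=\beta\,\mathrm{KL}(q\,\|\,p)$. Opened at $1/2$, it loses at most $\beta\log 2$.
- In a *symmetric venue*, $D(q,p)=\varphi(|q-p|)$ with $\varphi$ strictly increasing. This covers the quadratic scoring rule, and an order book whose depth is positive and symmetric about the price.

Nothing is paid for evidence. Between traders, price-taking arbitrageurs who hold no evidence move the price to its fair value, in the manner of Glosten and Milgrom (1985).

**Definition 2.** A *competitive equilibrium* consists of prices and possibly mixed strategies such that, at every public history:

1. the price facing the next trader is the conditional probability of yes;
2. for each possible holding, her submission and trade maximize her expected profit.

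Strategies may depend on the whole public history, including past trades.

We use Hoeffding's (1963) bounds. A mean-zero variable $X$ confined to an interval of length $\ell$ satisfies $\mathbb E e^{\lambda X}\le e^{\lambda^2\ell^2/8}$. For independent fair signs $\xi_t$ and $z>0$, we have $\Pr[\sum_t\xi_tr_t\ge z]\le\exp(-z^2/(2\sum_t r_t^2))$.

## 4 Prices under Endogenous Resolution

A trader who can choose the probability of yes will choose one of its extremes. For $0\le x<y\le1$, define the *critical price* $c=c(x,y)$ by $c=(x+y)/2$ in a symmetric venue, and by

$$\operatorname{logit}c=\frac1{y-x}\int_x^y\operatorname{logit}u\,du$$

in the LMSR. Set $c(x,x)=x$.

**Lemma 1.** *In either venue the following hold.*

*(a) Suppose a trader chooses among probabilities of yes with minimum $x$ and maximum $y>x$. She chooses $y$ if $p<c$ and $x$ if $p>c$. If $p=c$, her optimal choices are exactly $x$ and $y$.*

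*(b) $c$ is strictly increasing in each argument, and $x<c<y$ when $x<y$.*

*(c) $\sqrt c\ge\frac12(\sqrt x+\sqrt y)$, and $\sqrt{1-c}\ge\frac12(\sqrt{1-x}+\sqrt{1-y})$.*

At $p\in\{0,1\}$, where LMSR profits can be infinite, we take (a) as the trader's rule. It is the limit of her behavior at nearby prices.

*Proof.* For a symmetric venue, (a) and (b) are immediate, and (c) is concavity of the square root.

In the LMSR, $D$ is strictly convex in $q$ with derivative $\beta(\operatorname{logit}q-\operatorname{logit}p)$. Hence only $x$ and $y$ can be optimal, and

$$D(y,p)-D(x,p)=\beta(y-x)(\operatorname{logit}c-\operatorname{logit}p).$$

This gives (a). Part (b) follows from $\operatorname{logit}c=\int_0^1\operatorname{logit}(x+s(y-x))\,ds$.

For (c), take $x<y$ and let $U$ be uniform on $[x,y]$. Put $I=e^{\mathbb E\log U}$ and $I'=e^{\mathbb E\log(1-U)}$, so that $c=I/(I+I')$. Jensen's inequality gives $I+I'\le1$, so $c\ge I$. It also gives the classical bound

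$$I^{-1/2}\le\mathbb E\,U^{-1/2}=\frac{2}{\sqrt x+\sqrt y}.$$

This proves the first inequality. The second follows by exchanging yes and no. ∎

For a history $h$ that ends with a trader's action, call the probability of yes its *value* $q(h)$.

**Theorem 1.** *For every judge, a competitive equilibrium exists. All competitive equilibria have the same prices and values, and these depend only on signals and submissions.*

*Proof.* We use backward induction. After trader $T$ the value is $J$. Suppose the values after trader $t$ are as claimed.

By Assumption 1, her holding tells her nothing more about later signals or holdings. So her own probability of yes after a submission equals the public value, and her trade does not affect it. She therefore chooses a submission that maximizes $D(q,p)$.

Let $x$ and $y$ be the lowest and highest values she can reach, and let $c=c(x,y)$. These are functions of $E_t$. By Lemma 1(a), her best responses to $p$ generate exactly the probabilities of yes between

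$$f^-(p)=\mathbb E\big[x+(y-x)\mathbf 1\{p<c\}\big]\quad\text{and}\quad f^+(p)=\mathbb E\big[x+(y-x)\mathbf 1\{p\le c\}\big].$$

So $p$ can be an equilibrium price if and only if $f^-(p)\le p\le f^+(p)$.

Two solutions $p<p'$ would give $p\ge f^-(p)\ge f^+(p')\ge p'$, so there is at most one. For existence, let $p^*=\sup\{p\in[0,1]:f^+(p)\ge p\}$. Since $f^+$ is left-continuous, $f^+(p^*)\ge p^*$. Since $f^-$ is the right limit of $f^+$, we have $f^-(p^*)\le p^*$; this is trivial if $p^*=1$.

Averaging $p^*$ over $\sigma_t$ gives the values after trader $t-1$. ∎

The market thus has no self-fulfilling alternative prices. It remains to see whether its one price is right.

## 5 Resolution without Truthful Disclosure

Throughout this section, holdings are public and the judge is monotone. Write $\mathbb P$ for the law of an equilibrium.

### 5.1 Traders as Random Advocates

A trader's *pro set* consists of all her pro items, and her *con set* consists of all her con items. Call these two submissions *extreme*. They partition her holding.

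Let $\mathbb Q$ be the law of the *fair-coin process*. Its signals are drawn as in the market, and each trader submits her pro set or her con set according to an independent fair coin.

**Theorem 2.** *In every competitive equilibrium, the signals, prices and verdict have the same joint law as in the following process. Let $x\le y$ be the values of trader $t$'s con set and pro set. She faces the price $c=c(x,y)$, submits her pro set with probability*

$$\pi=\frac{c-x}{y-x}\qquad(\pi=\tfrac12\text{ if }x=y),$$

*and otherwise submits her con set. In a symmetric venue, this is the fair-coin process.*

*Proof.* Since the holding is public, $x$ and $y$ in the proof of Theorem 1 are known to the market. When $x<y$, the only fair price is $c(x,y)$, and fairness forces her to choose the value $y$ with probability $\pi$. We must show that we may take her submissions to be extreme.

Write $h\preceq h'$ if the two histories have the same signals, and $h'$ arises from $h$ by adding pro items and removing con items. Call two histories with the same signals *equivalent* if they have equal values now and after every possible continuation by signals and extreme submissions. We claim that

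$$h\preceq h'\ \Longrightarrow\ q(h)\le q(h'),\ \text{ with equality only if $h$ and $h'$ are equivalent.}$$

For complete histories this is monotonicity of $J$. Suppose it holds one step later. Then the next trader's lowest and highest values are those of her con set and pro set, so

$$q(h)=\mathbb E_\sigma\,c\big(q(h,\sigma,\mathrm{con}),\,q(h,\sigma,\mathrm{pro})\big).$$

Each argument of $c$ is at least as large for $h'$. By Lemma 1(b), $q(h)\le q(h')$, and equality forces equality of every argument. The inductive hypothesis then makes all the corresponding successors equivalent. This proves the claim.

Now label an equilibrium submission pro if its value is $y$, and con if its value is $x$. If $x=y$, label it by a fair coin. Every submission lies between the con set and the pro set. By the claim, replacing it with the extreme submission of the same label gives an equivalent history.

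Equivalence is transitive and is preserved by extreme continuations. By induction, the actual history is therefore always equivalent to the extreme history with the same labels. The two have the same prices, the same probabilities $\pi$, and the same final value $J$. ∎

In a symmetric venue, suppose the judge always responds strictly to some item. Then that item is submitted with probability exactly $1/2$, conditional on all holdings. So the record is an unbiased half-sample of such items, although no trader submits a balanced set. Raising the temperature of a softmax judge does not change this behavior.

### 5.2 The Logarithmic Market Scoring Rule

In the LMSR, $\pi$ equalizes two KL divergences from their mixture. It is thus the capacity-achieving input of the channel from the trader's side to the verdict. Such inputs lie in $[1/e,\,1-1/e]$ (Majani and Rumsey, 1991), and both ends can be approached. We do not use this fact, but it shows that a step-by-step comparison with $\mathbb Q$ would lose a factor exponential in $T$. The next theorem loses nothing that depends on $T$.

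**Theorem 3.** *In every competitive equilibrium of the LMSR, for every event $G$ determined by the signals,*

$$\mathbb P(G\text{ and no})\le 6\,\mathbb Q(G\text{ and no})^{1/4},\qquad\text{and}\qquad \mathbb P(\text{yes})\ge\mathbb Q(\text{yes})^2.$$

*The same bounds hold with yes and no exchanged.*

*Proof.* By Theorem 2 we may work on the tree of extreme histories. At *chance nodes*, which draw a signal or the final verdict, $\mathbb P$ and $\mathbb Q$ have the same transitions. At *trader nodes*, the pro branch has probability $\pi$ under $\mathbb P$ and $1/2$ under $\mathbb Q$. Conditional on reaching a node, define

$$q=\mathbb P(\text{yes}),\qquad e=\mathbb P(G\text{ and no}),\qquad W=\mathbb Q(G\text{ and no}).$$

*Step 1: the price controls the fair-coin process.* At every node,

$$\mathbb Q(\text{yes})\le\sqrt q.\tag{1}$$

This holds at the leaves, where $q\in\{0,1\}$. It passes back through chance nodes by Jensen's inequality, and through trader nodes by Lemma 1(c). At the root it gives the second assertion.

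The event $G$ has the same conditional probability under both laws. So (1) also gives

$$e\le\mathbb Q(G)\le W+\sqrt q.\tag{2}$$

*Step 2: a bound that survives the bias.* Fix $\delta\in(0,1]$. We show by backward induction that at every node

$$e\le\sqrt{W(q+\delta)/\delta}+5\sqrt\delta.\tag{3}$$

At a leaf, $e=W\in\{0,1\}$, so (3) holds. At any node with $q<25\delta$, it follows from (2) and $W\le\sqrt W$. At a chance node, it follows from the children by the Cauchy–Schwarz inequality.

It remains to treat a trader node with $q=c\ge25\delta$. Let its con and pro children have values $x\le y$. Let $A$ and $B$ be the square roots of $W$ at these two children. Since the judge is monotone, $A\ge B$. Put $X=\sqrt{x+\delta}$ and $Y=\sqrt{y+\delta}$. It suffices to prove

$$(1-\pi)AX+\pi BY\le\sqrt{W(c+\delta)}.\tag{4}$$

The left side equals

$$\frac{A+B}2\big[(1-\pi)X+\pi Y\big]+\frac{A-B}2\big[(1-\pi)X-\pi Y\big].$$

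We have $W=(A^2+B^2)/2$ and $c=(1-\pi)x+\pi y$. By Jensen's inequality, applied to each factor, the first term is at most $\sqrt W\sqrt{c+\delta}$.

The second term is nonpositive if $\pi\ge X/(X+Y)$. This holds with equality when $x=y$. When $x<y$, Lemma 1(c) gives

$$\pi\ge\frac{\frac14(\sqrt x+\sqrt y)^2-x}{y-x}=\frac12-\frac{y-x}{4(\sqrt x+\sqrt y)^2},\qquad\text{while}\qquad\frac X{X+Y}=\frac12-\frac{y-x}{2(X+Y)^2}.$$

So it is enough that $(X+Y)^2\le2(\sqrt x+\sqrt y)^2$. Since $y\ge c\ge25\delta$,

$$X+Y\le\sqrt x+\sqrt y+2\sqrt\delta\le\tfrac75(\sqrt x+\sqrt y),$$

and $(7/5)^2<2$. This proves (4), and hence (3).

*Step 3: choosing $\delta$.* At the root, (3) gives $e\le\sqrt{2W/\delta}+5\sqrt\delta$. Taking $\delta=\sqrt{2W}/5$ yields $e\le2\sqrt5\,(2W)^{1/4}\le6W^{1/4}$. If $W=0$, let $\delta\to0$.

The model is symmetric under exchanging yes with no and pro with con, which gives the remaining bounds. ∎

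Inequality (4) says that the bias against a verdict is never larger than the relative fall in its price can absorb. Once that price is tiny, (1) says that fair coins would have rejected the verdict too.

We now apply this to LLM evaluation with $n$ models. Let

$$M_j=\sum_t\sum_{e\in E_t}(X_{1e}-X_{je}),\qquad M=\min_{j\ne1}M_j,\qquad V=\sum_t|E_t|^2.$$

With all the evidence, the verdict would be yes exactly when $M>0$. Call the market's verdict *wrong* if it differs from this one.

**Corollary 1.** *For every joint law of the holdings, every competitive equilibrium of the LMSR, and every $s>0$,*

$$\mathbb P\big(\text{the verdict is wrong and }|M|>s\sqrt V\big)\le12\,n^{1/4}e^{-s^2/8}.$$

*In a symmetric venue the bound is $n e^{-s^2/2}$.*

*Proof.* Condition on the holdings, and fix a rival $j$. Suppose trader $t$'s pro set adds $a\ge0$ to model 1's lead over $j$, and her con set adds $-b\le0$. Her whole holding would add $a-b$, and $a+b\le|E_t|$.

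Under $\mathbb Q$ she adds $(a-b)/2\pm(a+b)/2$ with a fair sign. The submitted lead is therefore $M_j/2+\sum_t\xi_tr_t$, with $\sum_t r_t^2\le V/4$. By Hoeffding's bound, it fails to have the strict sign of $M_j\neq0$ with probability at most $\exp(-M_j^2/(2V))$. Hence

$$\mathbb Q(M>s\sqrt V\text{ and no})\le(n-1)e^{-s^2/2},\qquad\mathbb Q(M<-s\sqrt V\text{ and yes})\le e^{-s^2/2}.$$

Apply Theorem 2 for a symmetric venue, and Theorem 3 for the LMSR. ∎

If $K$ items are held in total and no trader has more than $wK$ of them, then $\sqrt V\le K\sqrt w$. So the market resolves score gaps of order $\sqrt{w\log n}$, at any liquidity. For holdings of bounded size, this is the order of the sampling error of a $K$-question benchmark. If the margin is commonly known to be large, the price is already close to the right answer before any evidence is submitted.

The order $\sqrt w$ is tight. Take two models and $T$ traders, each with $m$ questions that separate the models, and a known margin $M\sim s\,m\sqrt T$. By the central limit theorem, $\mathbb Q(\text{no})\to\Phi(-s)$, where $\Phi$ is the standard normal distribution function. Theorem 3 then gives $\mathbb P(\text{no})\ge\Phi(-s)^2-o(1)$.

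To select among $n$ models, the platform can list one contract per model, each with its own record. Profits add across contracts, so the induction in Theorem 1 splits contract by contract. Corollary 1 then applies to each one.

## 6 Practical Considerations

### 6.1 Private Holdings

The market may not know what a trader holds. Suppose all public information arrives before the first trader, and condition on it. The holdings are then private and independent, with laws that may depend on a state unknown to the platform.

Give each item a real weight, positive if it is pro and negative if it is con. Let $a_t$ and $-b_t$ be the total weights of trader $t$'s pro and con sets. Suppose $a_t+b_t\le m_t$ for constants $m_t$, and put $V=\sum_tm_t^2$.

**Definition 3.** Consider the rule that contributes $a_t$ if $(a_t-b_t)/2>\mu$, contributes $-b_t$ if $(a_t-b_t)/2<\mu$, and randomizes between them at equality. The *balance point* $\mu_t$ is the number $\mu$ for which this rule can have mean $\mu$.

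It exists and is unique, by the fixed-point argument of Theorem 1 with $(x,y)=(-b_t,a_t)$ and $c$ the midpoint. For a known holding it is half of the honest contribution.

Let $S_t$ be the total weight submitted by the first $t$ traders, and let $Z_t=S_t-\sum_{s\le t}\mu_s$. The next theorem says that the verdict behaves as if each trader contributed her balance point. The judge need not be monotone and may ignore late submissions, so stopping after a quota of items is allowed.

**Theorem 4.** *Let $R>0$, and suppose $J\ge1-\varepsilon$ on every record with $Z_t>-R$ for all $t$. In every competitive equilibrium of either venue,*

$$\mathbb P(\text{no})\le2\varepsilon+2\exp\!\big(-R^2/(2V)\big).$$

*The same bound holds for $\mathbb P(\text{yes})$ if $J\le\varepsilon$ on every record with $Z_t<R$ for all $t$.*

*Proof.* Fix $\lambda>0$ and put $\kappa_t=e^{\lambda^2m_t^2/2}$. We show by backward induction that every history of length $t$ with $Z_s>-R$ for all $s<t$ satisfies

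$$1-\sqrt q\le\varepsilon+e^{-\lambda(Z_t+R)}\prod_{s>t}\kappa_s.\tag{5}$$

This is trivial if $Z_t\le-R$. If $t=T$ and $Z_T>-R$, it follows from $1-\sqrt J\le1-J\le\varepsilon$.

Now take such a history of length $t-1$ with $Z_{t-1}>-R$. Its value is the price $p$ facing trader $t$. Drop the subscript $t$ from $a,b,\mu,\kappa$, and put $L=e^{-\lambda(Z_{t-1}+R)}\prod_{s>t}\kappa_s$. She can submit weight $a$, and she cannot submit less than $-b$. By induction, her highest and lowest values satisfy

$$1-\sqrt y\le\varepsilon+Le^{-\lambda(a-\mu)},\qquad1-\sqrt x\le\varepsilon+Le^{\lambda(b+\mu)}.\tag{6}$$

Suppose, contrary to (5), that $1-\sqrt p>\varepsilon+L\kappa$. For any holding with $(a-b)/2\ge\mu$, Lemma 1(c) and (6) give

$$1-\sqrt{c(x,y)}\le\varepsilon+Le^{-\lambda((a-b)/2-\mu)}\cosh\frac{\lambda(a+b)}2\le\varepsilon+L\kappa.$$

So $p<c(x,y)$, and a trader with this holding chooses the value $y$. With any other holding she chooses a value of at least $x$.

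Let $C\in\{a,-b\}$ be the contribution under the rule in Definition 3, so that $\mathbb EC=\mu$. That rule selects $a$ only when $(a-b)/2\ge\mu$. By (6), the value $q'$ that she actually chooses therefore satisfies

$$1-\sqrt{q'}\le\varepsilon+Le^{-\lambda(C-\mu)}.$$

The price is fair, so $p=\mathbb Eq'$. Also $|C|\le m_t$. The bounds of Jensen and Hoeffding now give

$$1-\sqrt p\le\mathbb E\big[1-\sqrt{q'}\big]\le\varepsilon+L\,\mathbb Ee^{-\lambda(C-\mu)}\le\varepsilon+L\kappa,$$

a contradiction. This proves (5).

Take $t=0$ and $\lambda=R/V$, and use $1-q\le2(1-\sqrt q)$. The second statement is symmetric. ∎

The balance point is not always a good proxy for the evidence. Suppose each trader holds two independent items of weight $\pm1$, each pro with probability $0.6$. At $\mu=0$, traders with one item of each kind can randomize so that the mean contribution is anywhere in $[-0.08,\,0.88]$. So the balance point is $0$, although the evidence favors yes. The cause is ties within a holding. Larger holdings or random weights remove the problem.

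**Corollary 2.** *Suppose the signs of the items are independent with mean $\Delta>0$, and the verdict is yes exactly when $S_T>0$. In every competitive equilibrium of either venue, the following hold.*

*(a) If each trader holds $k\ge4/\Delta$ items of weight $\pm1$, then $\mathbb P(\text{no})\le2\exp(-T\Delta^2/32)$.*

*(b) Suppose each trader holds a private number $k_t\le m$ of items, independent of their signs, with $\mathbb Ek_t\ge1$. Suppose each sign is multiplied by an independent uniform draw from $\{1/N,2/N,\dots,1\}$ that the holder can see, where $N\ge8/\Delta$. Then $\mathbb P(\text{no})\le2\exp(-T\Delta^2/(1152m^2))$.*

*Proof.* For one trader, put $Y=a-b$ and $\Lambda=a+b$. Let

$$F(\nu)=\tfrac12\mathbb EY+\tfrac12\mathbb E\big[\Lambda\,(2\cdot\mathbf 1\{Y>2\nu\}-1)\big].$$

This is the mean of the rule in Definition 3 at threshold $\nu$, when ties go to $-b$. The function $F$ is nonincreasing and $\mu\ge F(\mu)$. Hence $F(\nu)\ge\nu$ implies $\mu\ge\nu$.

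(a) Here $\Lambda=k$. A binomial variable is at least the floor of its mean with probability at least $1/2$ (Kaas and Buhrman, 1980). So $\Pr[Y>k\Delta-2]\ge1/2$, and $F(\nu)\ge\nu$ at $\nu=k\Delta/2-1$. Thus $\mu\ge k\Delta/4$.

(b) Write $k=k_t$. We have $\mathbb EY\ge\Delta\,\mathbb Ek/2$. Given $k$ and the magnitudes of the weights, $\Pr[Y\ge0]\ge1/2$. Given $k\ge1$, conditioning on everything but one magnitude shows that $\Pr[0\le Y\le2\nu]\le2\nu+1/N$. Since $\Lambda\le k$ and $\mathbb Ek\ge1$, for $\nu\ge0$ we get

$$2F(\nu)-2\nu\ge\mathbb Ek\,\big(\Delta/2-6\nu-2/N\big).$$

This is nonnegative at $\nu=\Delta/24$, so $\mu\ge\Delta/24$.

In both cases, apply Theorem 4 with $\varepsilon=0$ and $R=\sum_t\mu_t$. ∎

### 6.2 Markets without Arbitrageurs

In a thin market, each trader faces the quote left by her predecessor and can steer her successor. The equilibrium then looks very different, but the verdict is still right.

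Consider the LMSR with opening price $p_0\in(0,1)$, and suppose all holdings are commonly known from the start. There are $A$ items of weight $+1$ and $B$ items of weight $-1$. Let $K=A+B$, and suppose no trader holds more than $m$ items. The verdict is yes exactly when $S_T>0$. To keep payoffs finite, a quote may give probability zero only to a verdict that has become impossible.

**Theorem 5.** *A subgame perfect equilibrium exists. In every such equilibrium, the verdict is almost surely yes if $p_0<A/(K+m)$, and almost surely no if $p_0>(A+m)/(K+m)$. In particular, if $p_0=1/2$ and $|A-B|>m$, the verdict is right with probability one.*

*Proof.* For a sequence $h$ of submissions, define a threshold $\theta(h)$. If $h$ is complete, let $\theta(h)$ be $1$ for yes and $0$ for no. Otherwise, let $\theta^+$ and $\theta^-$ be the largest and smallest thresholds over the next trader's submissions, and set

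$$\theta(h)=\frac{\theta^+}{\theta^++1-\theta^-}.$$

Then $\theta(h)>0$ exactly when yes is still possible, and $\theta(h)<1$ exactly when no is still possible.

*Equilibria.* We claim that at price $p$ the verdict is almost surely yes if $p<\theta(h)$, and almost surely no if $p>\theta(h)$. This is clear if only one verdict is possible. Otherwise, assume the claim one step later.

By reaching $\theta^+$ and quoting just below it, the next trader can secure a payoff arbitrarily close to $u_1=\beta\log(\theta^+/p)$. Likewise she can approach $u_0=\beta\log((1-\theta^-)/(1-p))$.

Conversely, yes can follow her action only if her quote is at most $\theta^+$, and it then pays her at most $u_1$. Similarly, no pays her at most $u_0$. Since $u_1>u_0$ exactly when $p<\theta(h)$, and $u_1<u_0$ exactly when $p>\theta(h)$, optimality gives the claim.

For existence, define each trader's *side* as the verdict with the larger of $u_1$ and $u_0$. In a tie, let it be her predecessor's side, or yes for the first trader. If only one verdict is possible, let that be her side. She makes a submission reaching $\theta^+$ if her side is yes and $\theta^-$ if it is no, and quotes that threshold exactly. All later traders then share her side. So she attains $\max(u_1,u_0)$, or the best possible payoff when the verdict is forced, and no deviation does better.

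*The threshold.* After $t$ traders, let $A_t$ be the number of pro items held by the remaining traders, and let $K_t$ be the number of all their items. Put

$$U=\frac{S_t+A_t+m}{K_t+m}.$$

We claim that $\theta\le U$ whenever yes is possible, that is, whenever $S_t+A_t>0$. At $t=T$ this holds because $U>1$.

Suppose yes is possible before trader $t$, who holds $a$ pro items and $b$ con items. Since $a+b\le m$, every successor has $U>0$. So $\theta\le U$ at every successor, including those where yes is impossible and $\theta=0$. Let $U^+$ and $U^-$ be the values of $U$ after her pro set and her con set. Then $\theta^+\le U^+$ and $\theta^-\le U^-$.

If $U^-\ge1$, the current $U$ is also at least $1$, and the claim holds. Otherwise,

$$\theta\le\frac{U^+}{U^++1-U^-}=\frac{S_{t-1}+a+A_t+m}{K_t+m+a+b},$$

which is the current $U$.

At the root this gives $\theta\le(A+m)/(K+m)$, which also holds trivially if yes is impossible. The same argument with the verdicts exchanged gives $1-\theta\le(B+m)/(K+m)$. So $\theta\ge A/(K+m)$. ∎

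The opening price thus acts as a standard of proof. Up to an error of $m/K$, yes wins exactly when its share of all the evidence exceeds $p_0$.

## 7 Discussion

Selective submission looks like the main obstacle to a market that settles on its own traders' evidence. Under our assumptions it does not prevent a correct verdict. A trader profits by surprising the market, so fair prices make her side unpredictable. Her two one-sided submissions add up to everything she holds, so their average points in the right direction. Neither a blurred verdict nor a reward for evidence is needed for this.

Several questions remain open. We treat yes/no contracts, and handle many alternatives with one contract each. We have no guarantee for a single LMSR over three or more outcomes with a shared record. Our proofs use Assumption 1, so they do not cover a trader whose private evidence tells her about the evidence of others. As in Hossain et al. (2026), traders act once and receive their evidence for free, so an evidence holder cannot also act as an arbitrageur. Finally, we set the evidence reward to zero. A reward changes the relative appeal of a trader's two sides, and we do not know when it improves the verdict.
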